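# A Short Convergence Proof for Private and Distributionally Robust Federated Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated training is useful only if it converges despite the noise added to the client updates. Hernandez, Ibrahim, and Gebraeel (2026) prove an $O(1/\sqrt T)$ bound of this kind for a distributionally robust multiclass classifier trained by a noisy, linearized Alternating Direction Method of Multipliers (ADMM). We give an elementary, self-contained proof of their theorem with the same step sizes and constants. A training round consists of a stochastic subgradient step followed by two operations that preserve a weighted mean, one at the client and one at the server. The parallel axis theorem shows that these two operations together cannot increase a quadratic potential, so the usual analysis of the subgradient method applies unchanged. The final value of the same potential controls the consensus violation. The proof needs no variational inequality, no dual comparison point, and no estimate of a cross term.

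## 1 Introduction

Manufacturers that service equipment at many customer sites would like to train one fault classifier on the records of all those sites. The records are confidential and often mislabeled. Hernandez et al. (2026) address both difficulties by combining federated Wasserstein distributionally robust optimization (DRO) with differential privacy (DP). In their algorithm, which builds on the DP-ADMM method of Huang et al. (2020), each client takes a proximal linearized step and adds Gaussian noise to the result. Their main theorem (Theorem 3 in their paper) bounds the sum of an objective gap and a consensus violation after $T$ rounds, and thereby quantifies the cost of privacy.

The proof of that theorem follows the analysis of stochastic ADMM by Ouyang et al. (2012), which uses the variational inequality approach of He and Yuan (2012). It first derives a one-step inequality for arbitrary primal and dual comparison points by estimating several inner products separately. It then averages a monotone operator along the trajectory and maximizes over a ball of dual points.

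Other work shortens parts of this analysis. For exact ADMM, Wang and Banerjee (2013, Lemma 2) bound the objective gap without a dual comparison point, and they note that the last multiplier is the sum of the past residuals. Theirs is the closest argument to ours, and our potential is theirs with the proximal distances added. Bounding an averaged constraint violation by the last multiplier is also standard for dual subgradient and virtual queue methods (Nedić and Ozdaglar, 2009; Yu and Neely, 2017), and Yurtsever et al. (2021) use a similar telescoping for stochastic three operator splitting. Lu and Yang (2023) give a short proof of the ergodic primal–dual rate of ADMM through a change of norm. The view of ADMM as a nonexpansive iteration is classical (Eckstein and Bertsekas, 1992) and has been applied to private ADMM by Cyffers et al. (2023) and Chan et al. (2023).

**Contributions.** Our aim is a simpler proof of a known bound. The potential, the telescoping of residuals, and the stochastic subgradient calculation (see Nemirovski et al., 2009) are borrowed. What we add is the following.

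1. We write the client update and the server update as equalities between weighted means. One elementary fact, applied to each, then replaces all the inner product estimates in the one-step analysis.
2. We deduce the full convergence theorem of Hernandez et al. (2026), including unequal client weights, sample sizes, and step sizes, in a slightly stronger mean-square form. No external result is invoked.

Section 2 fixes notation, and Section 3 recalls the algorithm. Section 4 states the results, Section 5 compares the argument with earlier ones, and Section 6 concludes. The two proofs deferred from Section 4 make up Appendix A.

## 2 Problem Setup and Preliminaries

### 2.1 Problem Setup

There are $G$ clients with weights $\alpha_g\ge0$ that sum to one. Client $g$ holds $N_g$ samples $(x_n,y_n)$, where $x_n\in\mathbb R^P$ and $y_n$ belongs to the set $\mathcal Y$ of one-hot vectors in $\mathbb R^K$. A classifier is a matrix $M\in\mathbb R^{K\times P}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, extended to pairs $z=(M,\lambda)$ with $\lambda\in\mathbb R$.

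Given a Wasserstein radius $r_g\ge0$ and a label cost $\kappa>0$, the robust objective of client $g$ is

$$
F_g(M,\lambda):=\lambda r_g+\frac1{N_g}\sum_{n=1}^{N_g}\max_{y\in\mathcal Y}\big\{\ell_{\rm CS}(M;x_n,y)-\kappa\lambda\,\mathbf 1\{y\ne y_n\}\big\},
$$

where $\ell_{\rm CS}(M;x,y):=\max_{v\in\mathcal Y}\{v^\top(Mx-y)+1\}-y^\top Mx$ is the Crammer–Singer loss. Let $\phi(M):=\max_{v,v'\in\mathcal Y}\|(v-v')^\top M\|_*$, where $\|\cdot\|_*$ is dual to the norm in the transportation cost. The training problem is to minimize $\sum_g\alpha_gF_g(M,\lambda_g)$ subject to $\lambda_g\ge\phi(M)$ for all $g$. We denote a solution by $z_g^\star=(M^\star,\lambda_g^\star)$, $g=1,\dots,G$.

The algorithm handles the constraint through the penalty

$$
R_g(M,\lambda;\tau):=\frac1{2\gamma}\Big(\max\{0,\tau+\gamma(\phi(M)-\lambda)\}^2-\tau^2\Big),\qquad\gamma>0,
$$

whose multiplier $\tau$ changes between rounds. In round $t$, client $g$ works with the convex function $h_g^t:=F_g+R_g(\,\cdot\,;\tau_g^{t-1})$.

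### 2.2 Weighted Means

Our tool is a form of the classical parallel axis theorem, also known as the bias–variance identity.

**Lemma 1 (Parallel axis theorem).** *Let $A_i,B_i$ be finitely many matrices and $w_i$ real weights with $\sum_iw_iA_i=\sum_iw_iB_i$. Then*

$$
\sum_iw_i\big(\|A_i-Z\|^2-\|B_i-Z\|^2\big)
$$

*does not depend on $Z$.*

*Proof.* Its gradient in $Z$ is $2\sum_iw_i(B_i-A_i)=0$. ∎

## 3 DP Federated DRO Algorithm

We recall Algorithm 2 of Hernandez et al. (2026). It uses a consensus parameter $\rho>0$ and step sizes $\eta_g,\nu_g>0$, which define the local norms

$$
\|(M,\lambda)\|_g^2:=\frac{\|M\|^2}{\eta_g}+\frac{\lambda^2}{\nu_g}.
$$

The state consists of the perturbed local iterates $\widetilde z_g^{\,t}=(\widetilde M_g^t,\widetilde\lambda_g^t)$, the global model $M^t$, and the multipliers $\mu_g^t$ and $\tau_g^t$. All of them start at zero, as in the original analysis. Round $t=1,\dots,T$ has three steps.

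**Client update.** Client $g$ selects a subgradient $(a_g^t,b_g^t)\in\partial h_g^t(\widetilde z_g^{\,t-1})$, determined by the earlier rounds. It computes the minimizer $(M_g^t,\lambda_g^t)$ of

$$
\langle a_g^t,M\rangle+b_g^t\lambda+\frac\rho2\|M-M^{t-1}+\mu_g^{t-1}\|^2+\frac12\|(M,\lambda)-\widetilde z_g^{\,t-1}\|_g^2, \tag{1}
$$

which is the original linearized Lagrangian up to an additive constant. It then sets $\widetilde M_g^t=M_g^t+\xi_g^t$ and $\widetilde\lambda_g^t=\lambda_g^t+\zeta_g^t$.

**Server update.** The server forms

$$
M^t=\sum_g\alpha_g\big(\widetilde M_g^t+\mu_g^{t-1}\big). \tag{2}
$$

**Multiplier update.** Client $g$ sets

$$
\mu_g^t=\mu_g^{t-1}+\widetilde M_g^t-M^t,\qquad
\tau_g^t=\max\big\{0,\tau_g^{t-1}+\gamma(\phi(\widetilde M_g^t)-\widetilde\lambda_g^t)\big\}. \tag{3}
$$

The entries of $\xi_g^t$ and the scalar $\zeta_g^t$ are centered Gaussians, independent of each other and of the past. Their variances are, respectively,

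$$
\sigma_{M,g}^2=\frac{16L^2\ln(1.25/\delta_M)}{(\rho+1/\eta_g)^2N_g^2\epsilon_M^2},\qquad
\sigma_{\lambda,g}^2=\frac{2\kappa^2\nu_g^2\ln(1.25/\delta_\lambda)}{N_g^2\epsilon_\lambda^2}. \tag{4}
$$

Here $L$ bounds the Euclidean norms of the features, and $(\epsilon_M,\delta_M)$ and $(\epsilon_\lambda,\delta_\lambda)$ are the per-round privacy parameters.

## 4 Convergence Analysis

We first bound the effect of one round and then sum over rounds. As in Hernandez et al. (2026), we absorb the noise into the subgradients by setting

$$
\widehat a_g^t:=a_g^t-\Big(\rho+\frac1{\eta_g}\Big)\xi_g^t,\qquad
\widehat b_g^t:=b_g^t-\frac{\zeta_g^t}{\nu_g}.
$$

Progress is measured by the potential

$$
\Phi^t:=\sum_g\alpha_g\Big(\|\widetilde z_g^{\,t}-z_g^\star\|_g^2+\rho\|M^t-M^\star\|^2+\rho\|\mu_g^t\|^2\Big).
$$

The next lemma says that $\Phi^t$ obeys the same inequality as the squared distance to the optimum in the ordinary subgradient method.

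**Lemma 2 (Single-iteration bound).** *For every $t\ge1$ and every realization of the noise,*

$$
\Phi^t\le\Phi^{t-1}+\sum_g\alpha_g\Big(\eta_g\|\widehat a_g^t\|^2+\nu_g|\widehat b_g^t|^2-2\big\langle(\widehat a_g^t,\widehat b_g^t),\,\widetilde z_g^{\,t-1}-z_g^\star\big\rangle\Big).
$$

*Proof.* See Appendix A.1. ∎

To state the theorem, denote the objective gap in round $t$ and the averaged consensus residual of client $g$ by

$$
\Delta^t:=\sum_g\alpha_g\big(h_g^t(\widetilde z_g^{\,t-1})-h_g^t(z_g^\star)\big),\qquad
d_g:=\frac1T\sum_{t=1}^T\widetilde M_g^t-\frac1T\sum_{t=1}^TM^t.
$$

**Theorem 1 (Convergence bound).** *Let $T\ge1$ and $S_g:=\max\{r_g,\kappa-r_g\}$. Suppose that, for positive constants $L,C,V,c_M,c_{\lambda,g}$, for all $g$, and for all $t\le T$,*

$$
\|a_g^t\|\le\sqrt2\,(L+C),\qquad|b_g^t|\le S_g+V,\qquad\|M^\star\|\le c_M,\qquad|\lambda_g^\star|\le c_{\lambda,g}. \tag{5}
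$$

*Define*

$$
D_{M,g}:=\Big(2(L+C)^2+\frac{16KPL^2\ln(1.25/\delta_M)}{N_g^2\epsilon_M^2}\Big)^{1/2},\qquad
D_{\lambda,g}:=\Big((S_g+V)^2+\frac{2\kappa^2\ln(1.25/\delta_\lambda)}{N_g^2\epsilon_\lambda^2}\Big)^{1/2},
$$

*and set*

$$
\eta_g:=\frac{c_M}{D_{M,g}\sqrt T},\qquad
\nu_g:=\frac{c_{\lambda,g}}{D_{\lambda,g}\sqrt T},\qquad
M_{1,T}:=\sum_g\alpha_g\big(c_MD_{M,g}+c_{\lambda,g}D_{\lambda,g}\big). \tag{6}
$$

*Then*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\Delta^t+\frac{\rho T}2\sum_g\alpha_g\|d_g\|^2\Big]\le\frac{M_{1,T}}{\sqrt T}+\frac{\rho c_M^2}{2T}. \tag{7}
$$

*In particular, for every $\beta>0$,*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\Delta^t+\beta\sum_g\alpha_g\|d_g\|\Big]\le\frac{M_{1,T}}{\sqrt T}+\frac{M_2}T,\qquad M_2:=\frac\rho2c_M^2+\frac{\beta^2}{2\rho}. \tag{8}
$$

*Proof.* See Appendix A.2. ∎

Inequality (8) is Theorem 3 of Hernandez et al. (2026). Their hypotheses bound the two blocks of the subgradient of $F_g$ by $\sqrt2L$ and $S_g$, and those of $R_g$ by $\sqrt2C$ and $V$. These bounds give the first two conditions in (5) by the triangle inequality. The privacy parameters enter only through $D_{M,g}^2$ and $D_{\lambda,g}^2$, which bound the second moments of the noisy subgradients. The leading term is therefore the usual one for the stochastic subgradient method, and enforcing consensus costs only the term $M_2/T$.

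## 5 Comparison with Existing Proofs

Table 1 lists the steps shared by the proofs of Ouyang et al. (2012) and Hernandez et al. (2026), together with what replaces them here.

**Table 1.** Steps of the existing proof and their replacements.

| Existing proof | This proof |
|---|---|
| Young's inequality, to move the subgradient from the old iterate to the new one | Not needed, since the subgradient step is taken first |
| Three-point relation for the proximal step, four-point identity for the coupling term, and a further identity for the dual update | Lemma 1 at the client |
| Optimality condition of the server step | Lemma 1 at the server |
| Stacked primal–dual operator, its monotonicity, and averaged multipliers | Not needed |
| Free dual point carried through the proof, then maximized over a ball | $\mu_g^T=Td_g$ and a scalar inequality |

The shorter arguments mentioned in Section 1 remove only part of this work. Following Wang and Banerjee (2013) and keeping the last multiplier would remove the last two rows. However, their lemma is proved with the four-point identity and the dual identity, and its usual extension to a linearized step adds the three-point relation and Young's inequality. The argument of Lu and Yang (2023) bounds a primal–dual gap. To obtain (8) from it, one must still cast the algorithm as a preconditioned inclusion, control the linearization and the noise, and eliminate the dual point.

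The simplification relies on the client subproblem being an unconstrained quadratic and on the server taking an average. We do not claim it for the general linearly constrained problems that those authors and Ouyang et al. (2012) consider.

## 6 Conclusion

We have proved the convergence theorem for DP federated DRO, with its original constants, by adding two applications of the parallel axis theorem to the analysis of the stochastic subgradient method. The argument uses only the convexity of the local objectives, the bounds on their subgradients, and the first two moments of the noise. It therefore also covers other convex losses and other centered noise with the same variance. A natural next question is whether an equally short argument exists when only some clients take part in each round.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Put $Y_g:=\widetilde M_g^{t-1}-\eta_g\widehat a_g^t$ and $U_g:=\widetilde M_g^t+\mu_g^{t-1}$. The gradient of (1) vanishes at $(\widetilde M_g^t-\xi_g^t,\ \widetilde\lambda_g^t-\zeta_g^t)$, which means that

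$$
\frac1{\eta_g}\widetilde M_g^t+\rho\,U_g=\frac1{\eta_g}Y_g+\rho M^{t-1},\qquad
\widetilde\lambda_g^t=\widetilde\lambda_g^{t-1}-\nu_g\widehat b_g^t. \tag{9}
$$

*Client.* By (9) and Lemma 1, the left side of

$$
\frac1{\eta_g}\Big(\|\widetilde M_g^t-Z\|^2-\|Y_g-Z\|^2\Big)+\rho\Big(\|U_g-Z\|^2-\|M^{t-1}-Z\|^2\Big)\le\rho\|\mu_g^{t-1}\|^2 \tag{10}
$$

does not depend on $Z$. The inequality holds at $Z=\widetilde M_g^t$ because $U_g-\widetilde M_g^t=\mu_g^{t-1}$. Hence it holds for all $Z$.

*Server.* By (2), $\sum_g\alpha_gU_g=\sum_g\alpha_gM^t$. By Lemma 1, the left side of

$$
\sum_g\alpha_g\Big(\|U_g-Z\|^2-\|M^t-Z\|^2\Big)=\sum_g\alpha_g\|\mu_g^t\|^2 \tag{11}
$$

does not depend on $Z$. The equality holds at $Z=M^t$ because $U_g-M^t=\mu_g^t$ by (3). Hence it too holds for all $Z$.

Applying (11) and then (10) at $Z=M^\star$ gives

$$
\begin{aligned}
\Phi^t&=\sum_g\alpha_g\Big(\|\widetilde z_g^{\,t}-z_g^\star\|_g^2+\rho\|U_g-M^\star\|^2\Big)\\
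&\le\sum_g\alpha_g\Big(\|(Y_g,\widetilde\lambda_g^t)-z_g^\star\|_g^2+\rho\|M^{t-1}-M^\star\|^2+\rho\|\mu_g^{t-1}\|^2\Big).
\end{aligned}
$$

The last line is $\Phi^{t-1}$ with $\widetilde z_g^{\,t-1}$ replaced by $(Y_g,\widetilde\lambda_g^t)=\widetilde z_g^{\,t-1}-(\eta_g\widehat a_g^t,\ \nu_g\widehat b_g^t)$. Expanding its first square proves the lemma. ∎

### A.2 Proof of Theorem 1

All expectations below are finite, because the state grows at most linearly in the bounded subgradients and the Gaussian noise, and $\Phi^t$ and $\Delta^t$ grow at most quadratically in the state.

Conditionally on the earlier rounds, $(\widehat a_g^t,\widehat b_g^t)$ has mean $(a_g^t,b_g^t)$. By (4) and (5),

$$
\mathbb E\|\widehat a_g^t\|^2=\mathbb E\|a_g^t\|^2+\Big(\rho+\frac1{\eta_g}\Big)^2KP\sigma_{M,g}^2\le D_{M,g}^2,\qquad
\mathbb E|\widehat b_g^t|^2=\mathbb E|b_g^t|^2+\frac{\sigma_{\lambda,g}^2}{\nu_g^2}\le D_{\lambda,g}^2.
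$$

The subgradient inequality gives $\Delta^t\le\sum_g\alpha_g\langle(a_g^t,b_g^t),\widetilde z_g^{\,t-1}-z_g^\star\rangle$. Taking expectations in Lemma 2 and using (6), we obtain

$$
2\,\mathbb E\Delta^t+\mathbb E\Phi^t-\mathbb E\Phi^{t-1}\le\sum_g\alpha_g\big(\eta_gD_{M,g}^2+\nu_gD_{\lambda,g}^2\big)=\frac{M_{1,T}}{\sqrt T}. \tag{12}
$$

The state starts at zero, and summing (3) over the rounds gives $\mu_g^T=Td_g$. Therefore

$$
\Phi^0\le\sum_g\alpha_g\Big(\frac{c_M^2}{\eta_g}+\frac{c_{\lambda,g}^2}{\nu_g}\Big)+\rho c_M^2=\sqrt T\,M_{1,T}+\rho c_M^2,\qquad
\Phi^T\ge\rho T^2\sum_g\alpha_g\|d_g\|^2.
$$

Summing (12) over $t=1,\dots,T$, inserting these two bounds, and dividing by $2T$ yields (7). Inequality (8) follows from (7) because

$$
\beta\|d_g\|\le\frac{\rho T}2\|d_g\|^2+\frac{\beta^2}{2\rho T}.\qquad∎
$$
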